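\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{On Markov decision processes with arbitrary discounting:\\ A centered search with strongly polynomial running time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that finite Markov decision processes can be solved exactly in strongly polynomial time. Given the transition probabilities and the costs, our deterministic algorithm finds an optimal policy using a number of arithmetic operations that is polynomial in the number of state-action pairs alone. The bound does not involve the discount factor, the mixing rate of any policy, or the size of any input number. Such a bound was previously known only in special cases, such as a fixed discount factor or deterministic transitions. We also compute Blackwell optimal policies in strongly polynomial time, which covers multichain average reward problems. The algorithm works in epochs. Each epoch guesses the orders of magnitude of the optimal reduced costs, and uses a centered test to find a scale at which the guess is provably wrong. Only polynomially many corrections can occur.
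\end{abstract}

\section{Introduction}
The basic computational task for a Markov decision process (MDP) is to find an optimal policy. Suppose there are $n$ states and $m$ state-action pairs, which we simply call actions. Action $i$ is available in state $s_i$, costs $c_i$, and leads to state $t$ with probability $P(t\mid i)$. For a discount factor $\beta\in(0,1)$, the task amounts to solving the Bellman equation
\begin{equation}\label{eq:bellman}
J^*(s)=\min_{i:\,s_i=s}\Big\{c_i+\beta\sum_t P(t\mid i)J^*(t)\Big\}.
\end{equation}

\paragraph{Exponential convergence and the horizon.}
Finite-time bounds for Bellman equations deteriorate when the horizon $1/(1-\beta)$ is long or the underlying chain mixes slowly. Korda and Prashanth \cite{KP} drew attention to this for temporal difference learning. They also proposed a \emph{centered} method, modeled on \cite{JZ} and reanalyzed in \cite{Xu}. It runs in epochs and measures its updates against a reference point, so that their errors shrink with the distance to the solution. The same device underlies fast variants of value iteration \cite{SWWY,JKSW,JKSW2}. These converge exponentially, but the work per epoch is polynomial in the horizon. Interior point methods make the dependence on the horizon and the accuracy logarithmic \cite{Brand}.

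The limiting question for this line of work is whether the dependence can be removed altogether. Can \eqref{eq:bellman} be solved exactly, for every $\beta$ and $P$, with a number of operations polynomial in $n$ and $m$? This is the long-standing question of a \emph{strongly polynomial} algorithm for MDPs; see \cite{LDK,Ye11,PostYe}. It is a prominent special case of Smale's ninth problem \cite{Smale}.

\paragraph{Our work.}
We answer this question affirmatively. \textbf{\textit{Two obstacles have to be overcome.}}\\
\textbf{(1)} Exponential convergence does not by itself identify a suboptimal action. The argument of \cite{Ye11} discards an action each time the error falls by a factor polynomial in $n$ and the horizon. The horizon enters because a tiny loss per step can be repeated many times.\\
\textbf{(2)} Small transition probabilities cannot be ignored, since a policy may wait for a rare transition. Expected visit counts are ratios of sums of products of these probabilities, so there is no short list of their possible orders of magnitude.

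\paragraph{Our contributions} are the following.\\
\textbf{(1) \textit{Discounted MDPs.}} We give a strongly polynomial algorithm, called centered scale search (CSS). It allows each action its own discount factor (Theorem \ref{thm:main}).\\
\textbf{(2) \textit{Undiscounted MDPs.}} We obtain the same conclusion for Blackwell optimality and for the average reward criterion, with no ergodicity assumption (Theorem \ref{thm:blackwell}).

The analysis rests on three observations.\\
\textbf{(1)} Given upper bounds on the visit counts, the largest attainable counts can be computed within a factor $2^{\poly(m)}$ in strongly polynomial time. This suffices to optimize over the corresponding set of policies to high relative accuracy (Propositions \ref{prop:env} and \ref{prop:local}).\\
\textbf{(2)} The set of nearly optimal policies is determined, at every level of accuracy, by the $m$ optimal reduced costs. Their orders of magnitude can be learned from counterexamples with $O(mn)$ mistakes (Lemma \ref{lem:learn}).\\
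\textbf{(3)} A counterexample can be found without passing through the intermediate scales. A guess can be tested at any scale directly, and parametric search locates a scale at which a failed test is trustworthy (Propositions \ref{prop:probe} and \ref{prop:straight}).

\paragraph{Related work.}
For a fixed discount factor, Ye proved strongly polynomial bounds for an interior point method \cite{Ye05} and for policy iteration \cite{Ye11}. The latter were improved in \cite{HMZ,Scherrer}; see \cite{GST} for recent work on exact methods. When the discount factor is part of the input, policy iteration can take exponentially many steps \cite{Fearnley,HDJ}. To our knowledge, the best previous bounds that are independent of all the numerical data are the subexponential bounds for general linear programs \cite{Kalai,MSW}. Deterministic MDPs have strongly polynomial algorithms \cite{PT,PostYe}, as do linear programs with two nonzero entries per row or column \cite{DKNOV}. The methods of \cite{Tardos,VY} remove the dependence on the costs but retain a condition number of the transition matrix. The method of \cite{ADLNV} pays for each linear piece of the central path, and general linear programs can have exponentially many pieces \cite{ABGJ}.

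We borrow several ideas. Describing a sublevel set by its coordinatewise maxima follows \cite{ABGJ,ADLNV}. Our balance condition is an approximate form of max-balancing \cite{SS}. The counting step in Proposition \ref{prop:env} is a version of a lemma of Goemans, published in \cite{Radzik}. Parametric search is due to Megiddo \cite{Megiddo}. The rule for updating our guess resembles mistake-bounded learning of disjunctions \cite{Blum}.

\section{MDPs and Occupancy Flows}\label{sec:background}
Let $\cS=\{1,\dots,n\}$, and suppose that every state has at least one action, so $m\ge n$. Rewards are treated as negative costs. We absorb discounting into the transitions by setting $p_i(t)=\beta P(t\mid i)$ and
$p_i(0)=1-\sum_{t\in\cS}p_i(t)$. Thus $0$ is a terminal state. The \emph{optimal reduced costs} are
\[
c_i^*:=c_i+\sum_{t\in\cS}p_i(t)J^*(t)-J^*(s_i)\ge0 .
\]
A policy is optimal from every state exactly when all of its actions have $c_i^*=0$. For this and the other standard facts in this section, see \cite[Chapter 6]{Puterman}.

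Add a restart action $0$, with $s_0=0$, $p_0(0)=0$ and $p_0(t)=1/n$ for $t\in\cS$. Let $\cC$ be the cone of vectors $x=(x_0,\dots,x_m)\ge0$ satisfying
\begin{equation}\label{eq:conserve}
\sum_{i:\,s_i=t}x_i=\sum_{i=0}^m x_ip_i(t)\qquad\text{for all }t\in\cS\cup\{0\}.
\end{equation}
A \emph{flow} is an element of $\cP:=\{x\in\cC:x_0=1\}$. The flows are the vectors of expected visit counts of stationary randomized policies started from a uniformly random state. The policy of a flow chooses action $i$ with probability proportional to $x_i$. Equation \eqref{eq:conserve} at $t=0$ shows that
\[
x_i\le U:=1/\min_{j\ge1}p_j(0)\qquad\text{for }x\in\cP .
\]
Inner products with flows run over $i=1,\dots,m$. By \eqref{eq:conserve}, the \emph{gap} of a flow is
\begin{equation}\label{eq:gap}
f(x):=\ip cx-\min_{x'\in\cP}\ip c{x'}=\ip{c^*}x .
\end{equation}

Given $x\in\cP$ and any $a\in\R^m$, we can find the flow $y$ of a deterministic policy with $\ip ay\le\ip ax$. To do so, evaluate the policy of $x$ with costs $a$ and take one policy improvement step. We call this \emph{rounding}. It requires two linear solves. Applying it to $-a$ gives the reverse inequality.

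\section{Strongly polynomial bounds for MDPs}
\subsection{Assumptions}
\textbf{(A1) \textit{Known model}}: The real numbers $p_i(t)\ge0$ and $c_i$ are given.\\[1ex]
\textbf{(A2) \textit{Discounting}}: $p_i(0)>0$ for $i=1,\dots,m$.

\medskip
An \emph{operation} is an addition, subtraction, multiplication, division or comparison. As in \cite{GLS}, an algorithm is \emph{strongly polynomial} if it uses $\poly(m)$ operations and, on rational input, every number it computes has bit length polynomial in the length of the input. Throughout, $\poly$ denotes a polynomial with absolute coefficients.

\subsection{Discounted case}
\begin{theorem}\label{thm:main}
Under \textbf{(A1)-(A2)}, the deterministic algorithm CSS is strongly polynomial and returns a deterministic policy that is optimal from every state.
\end{theorem}
\begin{proof}See Sections \ref{sec:envproof}--\ref{sec:mainproof}.\end{proof}

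\begin{remark}
One further linear solve gives $J^*$ exactly. No lower bound on the termination probabilities or on the positive transition probabilities is assumed. The algorithm does not use logarithms, roots or the floor function.
\end{remark}

\subsection{Average reward and Blackwell optimality}
A policy is \emph{Blackwell optimal} if it is optimal for every discount factor sufficiently close to $1$.

\begin{theorem}\label{thm:blackwell}
Given $P$ and $c$ for an arbitrary finite MDP, a deterministic Blackwell optimal policy can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}See Section \ref{sec:blackwell}.\end{proof}

\begin{remark}
Such a policy optimizes the long-run average reward from every state, including in multichain models \cite[Section 10.1]{Puterman}. Making a set of target states absorbing, with reward $1$ there and $0$ elsewhere, shows that policies maximizing reachability probabilities can also be found in strongly polynomial time.
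\end{remark}

\section{Centered Scale Search (CSS)}\label{sec:alg}
The algorithm uses the constants
\begin{equation}\label{eq:const}
N=(m+1)(n+1),\quad \Lambda=N^{3n},\quad D=\Lambda^{10},\quad K=4mn,\quad
\varepsilon=\frac1{80Km\Lambda D^2}.
\end{equation}
They have $\poly(m)$ bits and stay fixed when actions are deleted. Note that $\Lambda\ge N^3\ge\max\{64,3mK\}$.

\subsection{Guessing the reduced costs}
CSS maintains a guess $\hat c\in\R^m_{\ge0}$ for $c^*$, initially zero. Action $i$ is \emph{marked} if $\hat c_i>0$. The \emph{predicted gap} of a flow is $\hat f(x):=\ip{\hat c}x$. There are two kinds of update.
\begin{itemize}
\item $\textsc{Mark}(y,y')$ takes the flows of two deterministic policies and sets $\Delta=\ip c{y-y'}$. It assigns $\hat c_i=2\Delta/y_i$ to each unmarked action $i\ge1$ with $y_i>0$. The update is \emph{sound} if $\Delta>2\hat f(y)$ and $f(y')\le\Delta$ beforehand.
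\item $\textsc{Clear}(i)$ sets $\hat c_i=0$. The update is \emph{sound} if $\hat c_i>4nc_i^*$ beforehand.
\end{itemize}
For a \emph{scale} $g>0$, define
\[
\cP(g):=\{x\in\cP:\hat c_ix_i\le g\text{ for all }i\ge1\}.
\]
Also let
\[
g^*:=\max\{\hat c_ix_i:\ i\ge1,\ x\in\cP,\ f(x)=0\}.
\]
Thus $\cP(g)$ contains all optimal flows exactly when $g\ge g^*$. The algorithm does not know $g^*$.

\subsection{Optimizing at a given scale}
Form a directed multigraph on $\cS\cup\{0\}$, with an edge $e=(i,t)$ from $s_i$ to $t$ whenever $p_i(t)>0$. It has at most $N$ edges and is strongly connected by (A2). A vector $v\in\R^{m+1}_{\ge0}$ gives this edge the weight $w_e(v)=v_ip_i(t)$. For $t\ne s$, let $b_v(t,s)$ be the maximum, over directed paths from $t$ to $s$, of the smallest weight on the path. Define
\begin{equation}\label{eq:F}
F(v)_i:=\min\Big\{v_i,\ \min_{t\ne s_i:\ p_i(t)>0}\frac{N\,b_v(t,s_i)}{p_i(t)}\Big\}.
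\end{equation}
This map lowers an action's weight when it sends more along some edge than could return.

Set $u_0=1$, $u_i=\min\{U,g/\hat c_i\}$ for marked actions, and $u_i=U$ for the other actions. Starting from $v=u$, repeat $v\leftarrow F(v)$ until $v\le N F(v)$. We call the final $v$ the \emph{envelope} $z(g)$.

\begin{proposition}[\textbf{Envelope}]\label{prop:env}
The iteration stops after $O(N^2\log N)$ steps, and $0<z(g)\le u$. Moreover:\\
\textbf{(i)} For $R\ge1$, every $x\in\cP(Rg)$ satisfies $x\le Rz(g)$. In particular, $z_0(g)=1$ if $\cP(g)\ne\emptyset$.\\
\textbf{(ii)} If $z_0(g)=1$, one linear solve gives $\hat x(g)\in\cP$ with $z(g)/\Lambda\le\hat x(g)\le\Lambda z(g)$.
\end{proposition}

The \emph{range} of an affine function on a polytope is its maximum minus its minimum. An \emph{$\varepsilon$-maximizer} is a point of the polytope whose value is within $\varepsilon$ times the range of the maximum. We define $\varepsilon$-minimizers in the same way.

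\begin{proposition}[\textbf{Local optimization}]\label{prop:local}
If $z_0(g)=1$, an $\varepsilon$-maximizer over $\cP(2\Lambda g)$ of any given affine function can be computed in $\poly(m)$ operations.
\end{proposition}

\subsection{The centered test}
The gap $f$ cannot be evaluated, because the optimal cost is unknown. The test below replaces it by the cost centered at a local near-minimizer, and compares this with $\hat f$.

\medskip\noindent\textbf{Probe$(g)$.} Put $G=2\Lambda Dg$ and $\tau=g/(4D)$. All optimizations are over $\cP(G)$.
\begin{enumerate}
\item If $z_0(Dg)<1$, return \textsc{low} with no proposal.
\item Compute an $\varepsilon$-minimizer $\bar x$ of $\ip c\cdot$, and set $\varphi(x):=\ip c{x-\bar x}$.
\item Compute an $\varepsilon$-maximizer $x^1$ of $\varphi-2\hat f$, with value $W$. If $W\ge\tau$, round $x^1$ to $y$ with $\varphi(y)-2\hat f(y)\ge W$, round $\bar x$ to $y'$ with $\varphi(y')\le0$, and return \textsc{low} with the proposal $\textsc{Mark}(y,y')$.
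\item Compute an $\varepsilon$-maximizer $x^2$ of $\hat f-K\varphi$. If its value is at least $\tau$, return \textsc{low} with the proposal $\textsc{Clear}(i)$, where $i$ maximizes $\hat c_ix_i^2$.
\item Otherwise return \textsc{high}.
\end{enumerate}
A probe does not itself change $\hat c$. Call a scale $g$ \emph{certified} if $g^*\le g/D$ and
\begin{equation}\label{eq:cert}
f(x)\le2\hat f(x)+g/D,\qquad \hat f(x)\le Kf(x)+g/D\qquad\text{for all }x\in\cP(g).
\end{equation}

\begin{proposition}[\textbf{Centered test}]\label{prop:probe}
If Probe$(g)$ returns \textsc{high}, then $g$ is certified. If it returns \textsc{low} and $g^*\le Dg$, then it makes a proposal and that proposal is sound.
\end{proposition}

\subsection{An epoch}
Call an open interval of scales \emph{straight} if two conditions hold on it. First, each $z_i(g)$ is either constant or proportional to $g$. Second, for each pair of edges the sign of $w_e(z(g))-w_{e'}(z(g))$ is constant. The following result supplies the hypothesis on $g^*$ that a \textsc{low} answer needs.

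\begin{proposition}[\textbf{Crossing a straight interval}]\label{prop:straight}
Let $0\le g_-<g_+$. If $(g_-,g_+)$ is straight and $g_+$ is certified, then $g^*\le Dg_-$.
\end{proposition}

There is no restriction here on the ratio $g_+/g_-$. CSS repeats the following epoch until it stops.

\paragraph{Case 1: $\hat c=0$.}
Here $\cP(g)=\cP$ for all $g$. Use Proposition \ref{prop:local}, with $g=1$, to compute an $\varepsilon$-minimizer $x^-$ and an $\varepsilon$-maximizer $x^+$ of $\ip c\cdot$. If $\ip c{x^+}\le\ip c{x^-}$, stop and return any deterministic policy on the remaining actions. Otherwise round to $y,y'$ with $\ip cy\ge\ip c{x^+}$ and $\ip c{y'}\le\ip c{x^-}$, and execute $\textsc{Mark}(y,y')$.

\paragraph{Case 2: $\hat c\ne0$.}
Set
\begin{equation}\label{eq:init}
g_-=0,\qquad g_+=DmU\big(\|\hat c\|_\infty+2\|c\|_\infty\big).
\end{equation}
Run the computation of $z(g)$ with $g\in(g_-,g_+)$ left unspecified, and then compare all pairs of edge weights of $z(g)$. The values $b_v$ are computed by the Floyd--Warshall recursion with $\max$ and $\min$. Every quantity in this computation therefore has the form $a$ or $ag$, where $a$ does not depend on $g$. So the outcome of a comparison changes at no more than one point $g_0>0$.

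Whenever such a point lies in $(g_-,g_+)$, call Probe$(g_0)$. Set $g_+=g_0$ on \textsc{high} and $g_-=g_0$ on \textsc{low}. The comparison now has a single outcome on $(g_-,g_+)$, and the computation continues.

At the end, if $g_->0$, execute the proposal made by Probe$(g_-)$. If $g_-=0$, delete all marked actions from the MDP, which leaves $\hat c=0$.

\section{Convergence proofs}
\subsection{The envelope: Proof of Proposition \ref{prop:env}}\label{sec:envproof}
For $\alpha\ge1$, call $v\ge0$ \emph{$\alpha$-balanced} if each edge $e$ of positive weight lies on a directed cycle whose edges all have weight at least $w_e(v)/\alpha$. A self-loop counts as a cycle.

\begin{lemma}\label{lem:balance}
\textbf{(i)} Every $x\in\cC$ is $N$-balanced.\\
\textbf{(ii)} If $v>0$ is $\alpha$-balanced, one linear solve gives $x\in\cC$ with $v/(\alpha N)^n\le x\le v$.
\end{lemma}
\begin{proof}
(i) The weights $w_e(x)$ form a circulation, which is a nonnegative combination of at most $N$ directed cycles. One of the cycles through $e$ has coefficient at least $w_e(x)/N$.

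(ii) The weights $w_e(v)$ are the rates of an irreducible Markov chain. Let $\nu>0$ be its invariant vector, normalized so that $\max\nu=1$. Then $x_i:=\nu(s_i)v_i$ satisfies \eqref{eq:conserve}.

List the entries of $\nu$ as $1=\nu_1\ge\dots\ge\nu_{n+1}$, and let $T$ consist of the first $k\le n$ states in this order. Let $w>0$ be the largest $v$-weight of an edge entering $T$. By balance, some edge leaving $T$ has $v$-weight at least $w/\alpha$. The total $x$-weights entering and leaving $T$ are equal, so $\nu_kw/\alpha\le\nu_{k+1}Nw$. Multiplying these $n$ inequalities gives $\min\nu\ge(\alpha N)^{-n}$.
\end{proof}

In particular, taking $\alpha\le N^2$ and dividing by $x_0$, we obtain
\begin{equation}\label{eq:repair}
v>0\text{ is }N^2\text{-balanced}\quad\Longrightarrow\quad
\frac{v}{\Lambda v_0}\le x\le\frac{\Lambda v}{v_0}\ \text{ for some }x\in\cP .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:env}]
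Write $v^k=F^k(u)$ and $\rho_k=\max_i v_i^k/v_i^{k+1}$. The iterates are positive and nonincreasing. The iteration stops when $\rho_k\le N$.

\paragraph{Step 1: Properties of the output.}
The map $F$ is monotone, and it fixes each point of $\cC$ by Lemma \ref{lem:balance}(i). Hence a point of $\cC$ lying below one iterate lies below all later iterates. If $x\in\cP(Rg)$, then $x/R\in\cC$ and $x/R\le u$. This proves (i). By \eqref{eq:F}, $v^k$ is $N\rho_k$-balanced. So $z(g)$ is $N^2$-balanced, and \eqref{eq:repair} proves (ii).

\paragraph{Step 2: The logarithm of the imbalance halves quickly.}
Suppose $\rho_k>N$. Lemma \ref{lem:balance}(ii) gives $x\in\cC$ with
\[
v^k\ge x\ge v^k/(N^2\rho_k)^n\ge v^k/\rho_k^{3n}.
\]
All later iterates lie above $x$. Thus the product of their coordinates can fall by a total factor of at most $\rho_k^{3n(m+1)}$. Step $j$ lowers this product by a factor of at least $\rho_j$. It follows that $\rho_j\le\rho_k^{1/2}$ for some $j$ with $k<j\le k+6N$.

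\paragraph{Step 3: There are few halvings.}
Suppose that $\rho_k>N$ for all $k\le6NT$. Step 2 gives indices $0=k_1<\dots<k_T\le6N(T-1)$ for which the positive numbers $a_\ell=\log\rho_{k_\ell}$ satisfy $a_{\ell+1}\le a_\ell/2$. Their $2^T$ subset sums are therefore distinct.

Each $F(v)_i$ equals either $v_i$ or $Nv_jp_j(t')/p_i(t)$ for some $j,t,t'$. So $\log\rho_k$ is an integer combination of the at most $2N$ numbers $\log N$, $\log u_i$ and $\log p_i(t)$ (for $p_i(t)>0$), with coefficients of absolute value at most $2k+2$. A subset sum of the $a_\ell$ has coefficients of absolute value at most $12NT^2$. Consequently
\[
2^T\le(24NT^2+1)^{2N},
\]
which forces $T=O(N\log N)$.
\end{proof}

\subsection{Local optimization: Proof of Proposition \ref{prop:local}}
\begin{proof}
We change coordinates so that the polytope is well rounded, and then round its data to $\poly(m)$ bits.

\paragraph{Step 1: Change of coordinates.}
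Put $G=2\Lambda g$ and $\hat x=\hat x(g)$, and write $x_i=\hat x_i(1+\xi_i)$. The equations \eqref{eq:conserve} and $x_0=1$ say that $\xi$ lies in a linear subspace of dimension $d\le m$. If $d=0$, return $\hat x$. Otherwise compute an orthogonal basis of this subspace, and scale each basis vector to have $\ell_\infty$ norm $1$. Let $\zeta\in\R^d$ be the coordinates of $\xi$ in this basis.

Since $\hat c_i\hat x_i\le\Lambda g=G/2$, the inequalities defining $\cP(G)$ read
\[
-\xi_i\le1,\qquad \frac{\hat c_i\hat x_i}{G-\hat c_i\hat x_i}\,\xi_i\le1,
\]
where the fraction lies in $[0,1]$. Thus $\cP(G)$ corresponds to a polytope $Z=\{\zeta:H\zeta\le\mathbf 1\}$, and the entries of $H$ lie in $[-1,1]$. In particular, $Z$ contains the coordinate unit vectors and their negatives.

By Proposition \ref{prop:env}, each $x\in\cP(G)$ satisfies $x\le2\Lambda z(g)\le2\Lambda^2\hat x$. The basis vectors are orthogonal and have Euclidean norm at least $1$. Hence
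$\|\zeta\|_\infty\le\|\xi\|_2\le B:=2m\Lambda^2$ on $Z$.

Up to a constant, the objective is $a^\top\zeta$. If $a=0$, return $\hat x$. Otherwise scale it so that $\|a\|_\infty=1$. Its range $\Omega$ on $Z$ is then at least $2$, and its maximum lies in $[0,\Omega]$.

\paragraph{Step 2: Rounding the data.}
Put $\kappa=\varepsilon/3$. By bisection, find dyadic approximations $\tilde H,\tilde a$ of $H,a$, with entrywise error at most $\kappa/(mB)$. This takes $\poly(m)$ operations, and changes each linear form by at most $\kappa$ on $[-B,B]^d$. Solve
\[
\max\big\{\tilde a^\top\zeta:\ \tilde H\zeta\le(1-\kappa)\mathbf 1,\ \|\zeta\|_\infty\le B\big\}
\]
exactly. A rational linear program can be solved in time polynomial in its encoding length \cite{Khachiyan,GLS}, and here that length is $\poly(m)$.

The feasible set of this program lies in $Z$ and contains $(1-2\kappa)Z$. Its solution $\tilde\zeta$ therefore belongs to $Z$ and satisfies
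\[
a^\top\tilde\zeta\ge(1-2\kappa)\max_Z a^\top\zeta-2\kappa\ge\max_Za^\top\zeta-3\kappa\Omega.\qedhere
\]
\end{proof}

\subsection{The centered test: Proof of Proposition \ref{prop:probe}}
\begin{proof}
If $g^*\le Dg$, then $\cP(Dg)$ is nonempty and the probe passes its first step. So for both claims we may assume that it does. Proposition \ref{prop:local} then applies to $\cP(G)$.

Let $V$ be the range of $\ip c\cdot$ on $\cP(G)$. On this set $0\le\hat f\le mG$ and $\max\varphi\ge(1-\varepsilon)V$. Therefore
\[
W\ge(1-\varepsilon)V-2mG-\varepsilon(V+2mG)\ge V/2-3mG .
\]
Together with \eqref{eq:const}, this gives
\begin{equation}\label{eq:V}
V\le2W+6mG,\qquad \varepsilon mG=\tau/(10K).
\end{equation}
We always have $f=\varphi+f(\bar x)\ge\varphi$ on $\cP$. If $\cP(G)$ contains an optimal flow, we also have $f(\bar x)\le\varepsilon V$.

\paragraph{A proposal to mark.}
Suppose $W\ge\tau$ and $g^*\le Dg$. By \eqref{eq:V}, $\varepsilon V\le W$. Hence
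\[
\Delta=\varphi(y)-\varphi(y')\ge W+2\hat f(y)>2\hat f(y),\qquad
f(y')\le f(\bar x)\le W\le\Delta .
\]
The proposal is sound.

\medskip
In the remaining cases $W<\tau$, so $V\le8mG$ and $K\varepsilon V<\tau$. The optimization errors in steps 3 and 4 of the probe are at most $\varepsilon(V+2mG)$ and $\varepsilon(mG+KV)$ respectively. Both are at most $\tau$.

\paragraph{A proposal to clear.}
Suppose step 4 returns \textsc{low} and $g^*\le Dg$. Then
\[
Kf(x^2)\le K\varphi(x^2)+K\varepsilon V<\hat f(x^2).
\]
The selected action satisfies
$\hat c_ix_i^2\ge\hat f(x^2)/m>4nf(x^2)\ge4nc_i^*x_i^2$.
Thus $\hat c_i>4nc_i^*$, and the proposal is sound.

\paragraph{The answer \textsc{high}.}
Here we assume nothing about $g^*$. On $\cP(G)$ we have
\begin{equation}\label{eq:high}
\varphi\le2\hat f+2\tau,\qquad\hat f\le K\varphi+2\tau .
\end{equation}
Let $x^*$ be any optimal flow. Along the segment from $\bar x$ to $x^*$ we have $\varphi\le0$. So the points of this segment that lie in $\cP(G)$ satisfy $\hat f\le2\tau<G$. The segment could leave $\cP(G)$ only at a point where some $\hat c_ix_i=G$, which is impossible. Thus $x^*\in\cP(G)$ and $\hat f(x^*)\le2\tau$.

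It follows that $g^*\le g/D$ and $\varphi\le f\le\varphi+\tau$. Substituting in \eqref{eq:high} proves \eqref{eq:cert}.
\end{proof}

\subsection{Straight intervals: Proof of Proposition \ref{prop:straight}}
\begin{proof}
Suppose that $g^*>Dg_-$. We inflate an optimal flow into a flow with a small gap and a large predicted gap, contradicting \eqref{eq:cert}. Put
\[
\theta=\Lambda^{-7},\qquad h=\frac{\theta g_+}{2\Lambda},\qquad R=\frac h{g^*}.
\]
Certification gives $g^*\le g_+/D=2h/\Lambda^2$. Hence $g_-<g^*\le h<g_+$ and $R\ge1$.

Call an action \emph{growing} if $z_i(g)$ is proportional to $g$ on $(g_-,g_+)$, and \emph{fixed} otherwise. Edges inherit the type of their action. Since $z_0(g)=1$ for $g\ge g^*$, action $0$ is fixed.

Choose an optimal flow $x^*$ and an action $j$ with $\hat c_jx_j^*=g^*$. Proposition \ref{prop:env}(i) gives $x^*\le z(g^*)$. Thus $z_j(g^*)\ge g^*/\hat c_j$, whereas $z_j(g)\le g/\hat c_j$ for $g<g^*$. So $j$ is growing.

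\paragraph{Step 1: Inflation preserves balance.}
Let $y=x^*+\theta\hat x(g^*)\in\cC$. Then
\begin{equation}\label{eq:y}
(\theta/\Lambda)\,z(g^*)\le y\le2z(g^*).
\end{equation}
Obtain $v$ from $y$ by multiplying the growing coordinates by $R$. We claim that $v$ is $N$-balanced.

Fix an edge $e$. By Lemma \ref{lem:balance}(i), it lies on a cycle whose edges $e'$ satisfy $w_{e'}(y)\ge w_e(y)/N$. This inequality carries over to $v$, except possibly when $e$ is growing and $e'$ is fixed. In that case, write $w_e(z(g))=ag$ and $w_{e'}(z(g))=a'$. By \eqref{eq:y},
\[
a'\ge ag^\circ,\qquad\text{where }g^\circ:=\frac{\theta g^*}{2\Lambda N}.
\]
We have $g^\circ\in(g_-,g_+)$, because $D\theta\ge2\Lambda N$. By straightness, $a'\ge ag$ throughout the interval, and so $a'\ge ag_+$. Using \eqref{eq:y} again,
\[
w_{e'}(v)\ge\theta a'/\Lambda\ge\theta ag_+/\Lambda=2ah=2Rag^*\ge w_e(v).
\]
This proves the claim.

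\paragraph{Step 2: The predicted gap is large.}
Since $v_0=1+\theta\in[1,2]$, \eqref{eq:repair} gives $x\in\cP$ with $v/(2\Lambda)\le x\le\Lambda v$. As $j$ is growing,
\[
\hat f(x)\ge\frac{\hat c_jRx_j^*}{2\Lambda}=\frac h{2\Lambda}.
\]
Multiplying the growing coordinates of $z(g^*)$ by $R$ produces $z(h)$. Hence $v\le2z(h)$, and $x\in\cP(2\Lambda h)\subseteq\cP(g_+)$.

\paragraph{Step 3: The gap is small.}
We have $c_i^*x_i^*=0$ for every $i$, so only the term $\theta\hat x(g^*)$ contributes to $\ip{c^*}v$. Proposition \ref{prop:env}(ii) gives
\[
f(x)\le\Lambda\ip{c^*}v\le\theta\Lambda^2\ip{c^*}{z(h)}\le\theta\Lambda^3f(\hat x(h)).
\]
The flow $\hat x(h)$ lies in $\cP(\Lambda h)\subseteq\cP(g_+)$. By the first inequality in \eqref{eq:cert},
\[
f(\hat x(h))\le2m\Lambda h+2h/\Lambda^2\le3m\Lambda h .
\]
So $f(x)\le3mh/\Lambda^3$. The second inequality in \eqref{eq:cert} now yields
\[
\frac h{2\Lambda}\le\hat f(x)\le\frac{3mKh}{\Lambda^3}+\frac{2h}{\Lambda^2}\le\frac{3h}{\Lambda^2}.
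\]
This contradicts $\Lambda\ge64$.
\end{proof}

\subsection{Combining across epochs: Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
\begin{lemma}\label{lem:learn}
Start from $\hat c=0$. Consider any sequence of sound updates, interspersed with deletions of actions having $c_i^*>0$. It contains at most $m$ \textsc{Mark} updates and at most $mn$ \textsc{Clear} updates.
\end{lemma}
\begin{proof}
The deletions do not change $J^*$ or the remaining $c_i^*$. In a sound \textsc{Mark} update,
\[
0<\Delta\le f(y)=\Delta+f(y')\le2\Delta .
\]
Every new value therefore satisfies $\hat c_i=2\Delta/y_i\ge f(y)/y_i\ge c_i^*$. So $\hat c_i\ge c_i^*$ holds for all marked actions at all times.

Just before such an update, the marked actions contribute at most $\hat f(y)<\Delta/2$ to $f(y)=\sum_ic_i^*y_i$. The policy of $y$ has $n$ actions. Hence some unmarked action has $c_i^*y_i\ge\Delta/(2n)$, and it receives a value $\hat c_i\le4nc_i^*$. No sound update can clear this action, so it is never marked anew. There are thus at most $m$ \textsc{Mark} updates. Each creates at most $n$ marks, and each sound \textsc{Clear} removes one.
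\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]\leavevmode
\paragraph{Step 1: Each epoch is correct.}
In Case 1, let $V$ be the range of the cost on $\cP$. Since $\ip c{x^+-x^-}\ge(1-2\varepsilon)V$, the algorithm stops exactly when $V=0$. All policies on the remaining actions then have gap zero and are optimal. If $V>0$, then $\Delta\ge(1-2\varepsilon)V>0=2\hat f(y)$ and $f(y')\le\varepsilon V\le\Delta$. So the update is sound.

In Case 2, the scale $g_+$ in \eqref{eq:init} is certified, since both $f$ and $\hat f$ are at most $g_+/D$ on $\cP$. Each later value of $g_+$ is certified by Proposition \ref{prop:probe}. The final interval is straight by construction. These statements do not require the answers of the probes to be monotone in $g$. Proposition \ref{prop:straight} gives $g^*\le Dg_-$.

If $g_->0$, then Probe$(g_-)$ returned \textsc{low}, and its proposal exists and is sound by Proposition \ref{prop:probe}. If $g_-=0$, then $g^*=0$ and no optimal flow uses a marked action. Every action with $c_i^*=0$ is used by some optimal flow. So all the deleted actions have $c_i^*>0$.

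\paragraph{Step 2: The number of operations.}
Each deletion epoch removes at least one action. By Lemma \ref{lem:learn}, there are $O(mn)$ epochs in total. One application of $F$ takes $O(n^3+mn)$ operations, so computing an envelope takes $O(m^3n^4\log(2m))$ operations.

At every moment, the parametric computation agrees with the ordinary computation for all $g$ in the current nonempty interval. It therefore obeys the same bound, and so does the number of probes in an epoch. Each probe takes $\poly(m)$ operations by Propositions \ref{prop:env} and \ref{prop:local}.

\paragraph{Step 3: The size of the numbers.}
We show that every number computed is \emph{tame}, in the following sense. It is the value at the input $(p,c)$ of a quotient of two integer polynomials of degree $\poly(m)$, whose coefficients have absolute values summing to $2^{\poly(m)}$. The polynomials depend only on the outcomes of earlier comparisons. For rational input, tame numbers have polynomial bit length.

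By clearing denominators, tameness is preserved by quotients, by sums and products of polynomially many terms, and by determinants of polynomial size. The intermediate numbers in Gaussian elimination and Gram--Schmidt orthogonalization are built in this way from minors of their input or of its Gram matrix \cite[Section 1.4]{GLS}. Each such stage enlarges the polynomial bound, so we must check that only a bounded number of stages are nested.

The only information passed between epochs is the set of remaining actions and the vector $\hat c$. Each nonzero $\hat c_i$ equals $2\ip c{y-y'}/y_i$ for the flows of two \emph{deterministic} policies. These flows are computed directly from the input. So $\hat c$ is tame, with a bound independent of the epoch.

Within an epoch, each coefficient $a$ of the parametric computation is zero or a monomial of polynomial degree in $N,U,p,\hat c$ and their inverses. Each probed scale is a ratio of two such monomials. Earlier probes affect only which monomials occur. The envelope computed within a probe consists of monomials as well. The rest of a probe, or of Case 1, has a bounded number of stages: computing $\hat x$, computing the orthogonal basis, solving programs with $\poly(m)$-bit data, mapping their solutions back, and rounding to policies. Hence all numbers are tame.
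\end{proof}

\subsection{Blackwell optimality: Proof of Theorem \ref{thm:blackwell}}\label{sec:blackwell}
\begin{proof}
Run CSS with $\beta=1-\delta$, where $\delta$ is an indeterminate. Store each number as a rational function of $\delta$, in lowest terms and with a monic denominator. Resolve each comparison by its outcome as $\delta\downarrow0$, which is read from the lowest nonzero coefficients.

Any finite initial part of this run agrees with the ordinary run for all sufficiently small $\delta>0$. The run therefore stops within the bound of Theorem \ref{thm:main}. Its output is optimal for all sufficiently small $\delta$, and so is Blackwell optimal.

By Step 3 above, all the rational functions have degree $\poly(m)$. For rational input they have representations with coefficients of polynomial length. Cancelling common factors preserves this property, by the Landau--Mignotte bound on factors of integer polynomials. The cancellation is performed with subresultants, which are determinants in the coefficients; see \cite[Chapter 6]{GG} for both facts. Each symbolic operation is thus strongly polynomial.
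\end{proof}

\section{Conclusions}
We showed that an MDP with a known model can be solved exactly with a number of operations that depends only, and polynomially, on its number of actions. This holds for arbitrary discounting and for the average reward criterion. The degree of the polynomial is large, and we do not claim that CSS is practical. The result concerns full-state representations, and gives no sample complexity bound for learning. It also does not extend as it stands to general linear programs, because Propositions \ref{prop:env} and \ref{prop:straight} rely on the decomposition of a conserved flow into cycles. A natural next question is whether some pivoting rule on policies is also strongly polynomial.

\end{document}
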